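# Oracle Properties of the In-Sample Deep Quantile Regression Estimator for Multiple Change Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep quantile regression change point detection (DQR-CPD) estimator fits networks and break dates to the same $T$ observations. Existing error bounds for such joint estimators require a finite-dimensional model or grow with the complexity of the model. This article removes the complexity from the bound whenever adjacent regimes overlap, without sample splitting, cross-fitting or a second estimation step. For polynomially $\beta$-mixing data with several changes of fixed size, each break is found with error $O_p(1)$ by any network class that approximates the quantile functions and has entropy $o(T)$. For a shrinking jump of $L_2$ size $\kappa$, the error is $O_p(h\kappa^{-2})$, where $h$ is the lag at which the mixing coefficients fall to $\kappa^2$. Under uniform mixing it is $O_p(\kappa^{-2})$. For independent data, entropy $o(T\kappa^2)$ suffices for the estimator to have the limit law of an oracle that knows the quantile functions. Examples show that overlap and the factor $h$ cannot be dropped, and that the order $T\kappa^2$ cannot be increased.

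## Keywords

Multiple Change Points, Deep Quantile Regression, Oracle Property, Exchangeability, Absolute Regularity

## 1. Introduction

A model fitted to a long time series seldom stays valid throughout, and one wants to know when it stopped being valid. The statistical study of this question goes back to [1]. Quantile regression [2] suits it well, since it describes tails and needs no moment assumptions. Minimizing the pinball loss jointly over break dates and parameters is well understood in finite dimensions: [3] treated linear quantile models and [4] treated non-linear parametric ones.

Deep networks remove the parametric restriction. Nearly minimax rates were obtained by [5] for mean regression, by [6] for quantile regression, and by [7] for dependent data.

Kinyita, Waititu and Ngunyi [8] combined the two subjects in the DQR-CPD estimator. Their main result, Theorem 5, states that a single break of non-vanishing size is located with error $O_p(1)$ under exponential mixing. It assumes identifiable weights in a compact finite-dimensional set, with bounded gradients. An entropy condition $o(T)$ is also listed, but the proof treats the effect of fitting the networks as a bounded remainder in the total loss. For growing networks that remainder is the main difficulty, because a network may memorize observations on the wrong side of the break.

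The bounds available for complex models reflect this difficulty. In high-dimensional threshold quantile regression, the bound of [9] for the joint estimator is proportional to the sparsity, and the oracle property is proved for a second-step estimator. The general localization bound of [10], which covers in-sample and cross-fitted losses, is proportional to the cumulative error of the fitted models. For functions of smoothness $\alpha$ in $d$ variables, bounds of this type are of order $T^{d/(2\alpha+d)}\kappa^{-2}$. Bounds free of complexity are known for other estimators, such as the residual CUSUM estimator of [11] and estimators whose score is learned on an independent sample [12].

This article proves such bounds for the DQR-CPD estimator itself. Theorem 2, the main result, allows growing networks, several breaks, shrinking jumps and polynomial mixing, and needs no identifiability or differentiability in the weights. Theorem 3 gives the oracle limit law for independent data. To our knowledge these are the first oracle rates for a joint in-sample change point estimator over classes restricted only by entropy and approximation error.

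Unlike [8], we assume that adjacent regimes overlap and have comparable covariate laws. Without overlap the result is false for growing networks. We also use $\beta$-mixing where [8] states $\alpha$-mixing, although the coupling lemma invoked there requires $\beta$-mixing.

The proof hides the observations next to a break at random places inside the adjacent segment. The loss ignores order, so the fitted network cannot favour them. The conditional weights that arise are those of weighted exchangeability [13], and the thinning used for independent data resembles the coupling of [14].

Section 2 sets out the model and proves the asymptotic results. Section 3 checks the assumptions in regression and autoregression models and examines their necessity. Section 4 concludes.

## 2. Methodology

The data laws, the change points and the network class may depend on $T$. The positive constants $c,C$ do not, and may change from line to line.

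### 2.1. Quantile Regression

Fix $\tau\in(0,1)$. For $z=(x,y)\in\mathcal X\times\mathbb R$, with $\mathcal X\subset\mathbb R^d$, put $\ell_f(z)=\rho_\tau(y-f(x))$, where $\rho_\tau(u)=u(\tau-\mathbb I\{u<0\})$. If $F$ is the conditional distribution function of $Y$ given $X$, then

$$|\ell_f-\ell_{f'}|\le|f-f'|,\qquad E[\ell_f(Z)-\ell_{f'}(Z)\mid X]=\int_{f'(X)}^{f(X)}\{F(y\mid X)-\tau\}\,dy. \tag{1}$$

All quantile functions and networks are assumed uniformly bounded. After rescaling $Y$, the bound is $1/2$. Loss differences are then unchanged when $Y$ is clipped to $[-1,1]$, so the assumptions below may be checked on clipped responses.

### 2.2. Deep Neural Networks

Let $\mathcal F$ be a class of networks with output truncated to $[-1/2,1/2]$, compact in the supremum norm. Compactness allows all optimizers below to be chosen measurably. No particular architecture is required.

One choice is given by [5, Theorem 5 and Lemma 5]. Put $n=T^{d/(2\alpha+d)}$, and take ReLU networks of depth $O(\log T)$ and width $O(n)$, with $O(n\log T)$ non-zero weights bounded by one. They approximate a Hölder ball of smoothness $\alpha$ on $[0,1]^d$ uniformly within $O(n^{-\alpha/d})$. Their log covering number at radius $1/T$ is $O(n\log^3T)$.

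### 2.3. Change-Point Detection

We observe $Z_t=(X_t,Y_t)$ for $1\le t\le T$. The change points are $0=T_0<T_1<\dots<T_{K_0+1}=T$, with $K_0\ge1$ fixed. On $(T_{k-1},T_k]$ the data are a stretch of a stationary process with law $P_k$ and conditional $\tau$-quantile function $f_k$.

A *fit* $\mathbf f$ with $K$ breaks divides time into $K+1$ intervals and assigns a member of $\mathcal F$ to each. Write $\mathbf f_t$ for the network used at time $t$, and put

$$L(\mathbf f)=\sum_{t=1}^T\ell_{\mathbf f_t}(Z_t),\qquad L_K=\min\{L(\mathbf f):\mathbf f\text{ has }K\text{ breaks}\}.$$

The *DQR-CPD estimator* is any fit with $K_0$ breaks and loss at most $L_{K_0}+\zeta$, where the optimization error $\zeta$ is $O_p(1)$. Its breaks are $\hat T_k$ and its networks are $\hat f_k$. The estimator of [8] has $K_0=1$ and $\zeta=0$; Theorem 1 shows that its trimming is unnecessary. If only a fixed bound $\bar K\ge K_0$ is known, let $\hat K$ minimize $L_K+K\,\mathrm{pen}$ over $K\le\bar K$.

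### 2.4. Asymptotic Properties of the DQR-CPD Estimator

#### 2.4.1. Assumptions

**Assumption 1.** Every segment has length at least $\epsilon_0T$, for a fixed $\epsilon_0>0$. The covariate law of each regime lies between $c\mu$ and $C\mu$ for one probability measure $\mu$. Under $P_k$, the response given $X=x$ has a density between $c$ and $C$ on $[f_k(x)-c,f_k(x)+c]$.

Write $\|\cdot\|$ for the $L_2(\mu)$ norm and $\kappa_k=\|f_{k+1}-f_k\|\in(0,1]$. In regime $j$, the quantity $|F(y\mid x)-\tau|$ is comparable to $|y-f_j(x)|$ for $|y|\le1/2$. Hence (1) gives

$$c\|f-f_k\|^2\le P_k(\ell_f-\ell_{f_k})\le C\|f-f_k\|^2,\qquad P_j(\ell_f-\ell_{f_k})^2\le C\|f-f_k\|^2, \tag{2}$$

$$|P_j(\ell_f-\ell_{f_k})|\le C\|f-f_k\|\,(\|f-f_k\|+\|f_j-f_k\|). \tag{3}$$

Consider the total variation distance between the law of $(Z_i)_{i\ge t+h}$ and its conditional law given $(Z_i)_{i\le t}$. Its expectation, maximized over $t$, is $\beta(h)$. Its essential supremum, maximized over $t$ and over both directions of time, is $\phi(h)$.

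**Assumption 2.** The observed series and each $P_k$ satisfy $\beta(h)\le\bar\beta(h)$. The sequence $\bar\beta$ is fixed, and $h^\gamma\bar\beta(h)$ is non-increasing for some $\gamma>1$.

Geometric mixing is a special case. Fix $p$ with $1<p<\min(\gamma,2)$.

**Assumption 3.** The class $\mathcal F$ contains an $\eta$-net in the supremum norm with at most $e^H$ elements, where $H\ge\log T$. Also $\min_{f\in\mathcal F}\|f-f_k\|\le a$ for all $k$.

For an integer $q=q_T\ge1$, used only in the analysis, define

$$\delta^2=a^2+\eta+qH/T+\bar\beta(q).$$

The next definition says that a block of one regime could plausibly occur inside the other.

**Definition 1.** The law $P'$ is *$(b,R)$-embeddable* in $P$ if there is a probability density $r=r(z_1,\dots,z_b)\le R$ with respect to $P$ that has the following property. For all $u,v\ge0$, the coordinates $-u<i\le b+v$ under $rP$ can be coupled with three consecutive independent stretches from $P,P',P$, of lengths $u,b,v$, so that the number $N$ of unequal entries has $EN^p\le C_0$. Here $C_0$ is a fixed constant.

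**Assumption 4.** For each $k$ and each fixed $M\ge1$, with $b=\lceil M\kappa_k^{-2}\rceil$, the laws $P_k$ and $P_{k+1}$ are $(b,R)$-embeddable in each other for some $R$ with

$$R\sqrt q\,\delta\log(e/\kappa_k)=o(\kappa_k). \tag{4}$$

In the models of Section 3.1 with fixed jumps, this holds as soon as $a,\eta\to0$ and $H=o(T)$.

#### 2.4.2. Preliminary Lemmas

We use three classical results.

**(G)** Two laws on a Polish sequence space can be coupled so that, for all $h$ simultaneously, the probability of a disagreement at some index $i\ge h$ equals the total variation distance between their marginals on these indices [15]. We use the following consequence. Let $\xi$ be a finite sequence and $\xi_0$ a random element. Suppose the conditional law of $(\xi_i)_{i\ge h}$ given $\xi_0$ is within expected distance $Ch^{-\gamma}$ of the corresponding marginal of a law $\nu$. Then $\xi$ can be replaced by a sequence with law $\nu$, independent of $\xi_0$, by changing $N$ entries with $EN^p\le C$. To see this, append $\xi_0$ as a last coordinate.

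**(B)** Divide a sequence satisfying Assumption 2 into blocks of length $q$. The blocks can be replaced by blocks with the same laws, each being changed with probability at most $\bar\beta(q)$, so that the odd blocks are independent and the even blocks are independent [16].

**(E)** Independent centred variables satisfy $E|\sum\xi_j|^p\le2\sum E|\xi_j|^p$ [17].

**Lemma 1 (Cutting).** *Divide a finite sequence satisfying Assumption 2 into $J$ consecutive pieces. The pieces can be made independent, keeping their laws and leaving the first piece unchanged, by changing $N$ entries, where $\|N\|_p\le CJ$ and $\mathbb P(N>CJ)\le CJ^{1-p}$.*

*Proof.* Use (G) at the middle boundary to make the second half independent of the first. Repeat inside each half with independent randomization, and continue. Round $l=0,1,\dots$ makes at most $2^l$ cuts. These act on independent stretches, so their costs are independent. The total cost $N'\ge N$ has $EN'\le CJ$. By (E), $\|N'-EN'\|_p\le C\sum_{2^l<J}2^{l/p}\le CJ^{1/p}$. Markov's inequality finishes the proof. ∎

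**Lemma 2 (Uniform Deviations).** *Let $\mathcal H$ be a finite family of arrays $\xi=(\xi_t)_{t\le T}$, where $\xi_t$ is a function of $Z_t$ and $|\xi_t|\le1$. For each $\lambda>0$ there is a random $D\ge0$ such that, for all $\xi\in\mathcal H$,*

$$\Big|\sum_t(\xi_t-E\xi_t)\Big|\le\lambda\sum_t(\xi_t^2+E\xi_t^2)+D,\qquad ED\le\frac{2q}{\lambda}\log(1+2|\mathcal H|)+(2+\lambda)T\bar\beta(q).$$

*In particular, if $\log|\mathcal H|\le CH$, then uniformly over $\mathcal H$,*

$$\sum_t\xi_t^2\le3\sum_tE\xi_t^2+O_p(T\delta^2). \tag{5}$$

*Proof.* Apply (B). Each changed entry costs at most $2+\lambda$, which gives the last term of $ED$. Let $S_l$ be the sums over the blocks of one parity, and let $s=\pm\lambda/q$. Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$,

$$E\exp\sum_l\Big\{s(S_l-ES_l)-\tfrac{s^2}2(S_l^2+ES_l^2)\Big\}\le1.$$

Over $\mathcal H$ and both signs, the largest positive part of the exponent therefore has mean at most $\log(1+2|\mathcal H|)$. Divide by $|s|$, bound $S_l^2$ by $q$ times the sum of squares in its block, and add the two parities. For (5), apply the result to the arrays $(\xi_t^2)$ with $\lambda=1/2$. ∎

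The remaining lemmas concern one change point. Fix $k$, write $\kappa=\kappa_k$, and shift time so that $T_k=0$. Put $w=\lfloor\epsilon_0T/2\rfloor$ and $g(I)=\sum_{i\in I}g(Z_i)$. For a fixed $A\ge1$ let

$$\mathcal G=\{\ell_{f_k}-\ell_f:f\in\mathcal F,\ \|f-f_k\|\le A\delta\},\qquad G(t)=\max_{g\in\mathcal G}\{\Psi(g)+g((-w,t])\}. \tag{6}$$

Here $|t|\le w$, and $\Psi$ is any continuous function on $\mathcal G$ determined by $(Z_i)_{i\le-w}$. The increments of $G$ measure what is gained by overfitting. If $\delta\le\kappa$, then (2) and (3) give, for $g\in\mathcal G$ and $|i|\le w$,

$$|g|\le1,\qquad|Eg(Z_i)|\le C_A\kappa\delta,\qquad Eg(Z_i)^2\le C_A\delta^2. \tag{7}$$

The next lemma adapts Ottaviani's stopping argument to $G$.

**Lemma 3 (Maximal Inequality).** *Let $G$ have the form (6), for any compact class of functions bounded by one. Take finitely many intervals $[s_j,t_j]\subset[-w,w]$ and integers $x_j\ge1$. Suppose $\mathbb P(|g(I)|>x_j)\le\pi_j$ for every $g$ in the class and every interval $I\subset(s_j,t_j]$. Put $e_j=\min\{(1+(t_j-s_j)/x_j)\bar\beta(x_j),\ \phi(x_j)\}$. Then*

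$$\mathbb P\Big(\exists j:\max_{s_j\le t\le t_j}|G(t)-G(s_j)|>5x_j\Big)\le\mathbb P\big(\exists j:G(t_j)-G(s_j)>x_j\big)+3\sum_j(\pi_j+e_j).$$

*For independent data this holds with $e_j=0$ and any real $x_j>0$.*

*Proof.* Let $g_s$ attain $G(s)$. Consider the pairs $(s,j)$ with $s\in(s_j,t_j]$ and $s-s_j$ a multiple of $x_j$, in lexicographic order. Let $E_{s,j}$ be the event that $(s,j)$ is the first pair with $G(s)-G(s_j)>3x_j$. These events are disjoint, and $E_{s,j}$ is determined at time $s$. As $G$ moves by at most one per step, any upward deviation above $4x_j$ triggers one of them.

On $E_{s,j}$ we have $G(t_j)-G(s_j)>x_j$ unless $g_s((s+x_j,t_j])<-x_j$. Conditioning on the data up to $s$, the probability of $E_{s,j}$ together with this exception is at most

$$\pi_j\mathbb P(E_{s,j})+\min\{\bar\beta(x_j),\phi(x_j)\mathbb P(E_{s,j})\}.$$

The sum over $s$ is at most $\pi_j+e_j$. This bounds the upward deviations.

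For downward deviations use $G(t)-G(s_j)\ge-x_j+g_{s_j}((s_j+x_j,t])$. For a fixed $g$, the upward bound applied to $-g$ shows that these partial sums fall below $-4x_j$ with probability at most $2\pi_j+e_j$. Replacing $g$ by $g_{s_j}$ costs at most $e_j$.

For independent data, use every time point $s$ and leave no gaps. ∎

The central step is the following. Its bound contains no entropy term.

**Lemma 4 (Overfitting near a Break).** *Let Assumptions 1–4 hold. Fix $A,M,J_0\ge1$ and put $b=\lceil M\kappa^{-2}\rceil$. Let $\mathcal J$ be the set of powers of two $J\ge J_0$ with $Jb\le2AT\delta^2/\kappa^2$. There is a constant $C_1\ge1$, not depending on $A$, $M$ or $J_0$, such that*

$$\limsup_{T\to\infty}\mathbb P\big(\exists J\in\mathcal J:G(Jb)-G(-Jb)>C_1J\big)\le C_1J_0^{1-p}.$$

*Proof.* **Step 1: typical blocks.** Let $I$ range over the blocks $((l-1)b,lb]$ contained in $(-w,w]$, and put $\Xi=\sup_{g\in\mathcal G}\sum_I|g(I)|$.

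Pass to the $\eta$-net, at a cost $T\eta\le T\delta^2$. The relevant net elements still satisfy (7). Apply Lemma 2 to the arrays equal to $\pm g$, with one sign for each block. The logarithm of their number is at most $H+T\kappa^2$. Their sums of squares do not depend on the signs, and are $O_p(T\delta^2)$ by (5). With $\lambda=\sqrt q\,\kappa/\delta$,

$$\Xi=O_p\{T\kappa\delta+\lambda T\delta^2+q(H+T\kappa^2)/\lambda\}=O_p(T\sqrt q\,\kappa\delta).$$

By (4) there is a deterministic $\theta\ge R\delta^2/\kappa^2$ with $\theta\log(eb)\to0$ such that the event $\Omega=\{Rb\,\Xi\le\theta T\}$ has probability tending to one.

**Step 2: rearrangement.** Fix $J\in\mathcal J$, put $m=Jb$, and let $s\in\{-m,0\}$. We bound $G(s+m)-G(s)$. Let $P=P_k$, and let $P'$ be the regime on $(s,s+m]$. Then $P'$ is $(b,R)$-embeddable in $P$. When $P'=P$, this follows from Lemma 1 with $r=1$, after enlarging $C_0$. Put $n=\lfloor w/(2m)\rfloor\ge c_A\kappa^2/\delta^2$.

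Divide the data up to time $s+m$ into an initial piece, then $J$ pieces $S_j$ of length $(n-1)b$, then $J$ pieces $B_j$ of length $b$. The $B_j$ cover $(s,s+m]$, and the initial piece contains all times up to $-w$. Make the pieces independent by Lemma 1.

Now do the following independently for each $j$. Draw $U_j$ uniformly from $\{1,\dots,n\}$. Cut $S_j$ into two independent parts after its first $(U_j-1)b$ entries, and insert $B_j$ between them. Apply the coupling of Definition 1 to the result.

This produces $W_j=(W_{j1},\dots,W_{jn})$, a sequence of $n$ blocks of length $b$. The pairs $(U_j,W_j)$ are independent of each other and of the initial piece, and

$$\mathbb P(U_j=u,\ W_j\in d\omega)=n^{-1}r(\omega_u)\,P(d\omega). \tag{8}$$

Let $N$ count all entries changed in this construction. Lemma 1 and (E) give $\mathbb P(N>C_2J)\le C_2J^{1-p}$, with $C_2$ depending only on $\bar\beta$, $p$ and $C_0$.

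Let $\tilde\Psi(g)$ be $\Psi(g)$ plus the contribution of the initial piece to (6). Let $\hat g$ maximize $\tilde\Psi(g)+\sum_{j,u}g(W_{ju})$. It is a function of the initial piece and $W=(W_j)$ alone. The maximum is at least $G(s+m)-2N$. Deleting the blocks $W_{jU_j}$ leaves the data up to time $s$, apart from at most $N$ entries. Using $\hat g$ as a candidate in $G(s)$ therefore gives

$$G(s+m)-G(s)\le\sum_{j=1}^J\hat g(W_{jU_j})+4N. \tag{9}$$

**Step 3: the inserted blocks are hard to find.** By (8), given the initial piece and $W$, the $U_j$ are independent with

$$\mathbb P(U_j=u\mid W)=\frac{r(W_{ju})}{n\bar r_j},\qquad\bar r_j=\frac1n\sum_ur(W_{ju}).$$

Call $j$ *regular* if $\bar r_j\ge1/2$. For regular $j$ these probabilities are at most $2R/n$.

Since $W_j$ has density $\bar r_j$ with respect to $P$, the index $j$ is irregular with probability at most $P(\bar r_j<1/2)$. Under $P$, the terms of $\bar r_j$ lie in $[0,R]$ and have mean one. Apply (B) with block length $qb$. Hoeffding's inequality for each parity and Markov's inequality for the changed terms give

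$$P(\bar r_j<1/2)\le2e^{-cn/(qR^2)}+4R\bar\beta(qb).$$

The first term is $o(b^{-p})$ by (4). So is the second, because $\bar\beta(qb)\le b^{-\gamma}\delta^2$. Both bounds are uniform over $\mathcal J$. Each irregular index contributes at most $b$ to (9). By (E), for large $T$ their total contribution exceeds $2J$ with probability at most $CJ^{1-p}$, where $C$ is absolute.

**Step 4: regular indices.** Let $\Sigma$ be the sum of $|\hat g(W_{jU_j})|$ over regular $j$. Given the initial piece and $W$, its terms are independent and lie in $[0,b]$. Its conditional mean is at most

$$\Upsilon=\frac{2R}n\sum_{j,u}|\hat g(W_{ju})|\le\frac{2R}n(\Xi+2N),$$

and its conditional variance is at most $b\Upsilon$. Since $1/n\le CJb/T$ and $R/n\le C_A\theta$, we have $\Upsilon\le C_A\theta J$ on $\Omega\cap\{N\le C_2J\}$. The variable $\Upsilon$ is determined by the conditioning. Markov's and Chebyshev's inequalities thus give

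$$\mathbb P(\Sigma>J,\ \Upsilon\le C_A\theta J)\le C_A'\theta\min(1,b/J).$$

Combining these bounds with (9),

$$\mathbb P\big(\Omega,\ G(s+m)-G(s)>(3+4C_2)J\big)\le CJ^{1-p}+C_A'\theta\min(1,b/J).$$

Sum over both values of $s$ and over $J\in\mathcal J$. The first terms add up to at most $CJ_0^{1-p}$, and the second to $O(\theta\log(eb))=o(1)$. ∎

#### 2.4.3. Consistency

We start from the usual complexity-dependent bound, which is of the same type as those in [9] [10].

**Theorem 1 (Consistency).** *Let Assumptions 1–3 hold, with $\delta=o(\min_k\kappa_k)$. Then*

$$\|\hat f_k-f_k\|=O_p(\delta),\qquad|\hat T_k-T_k|=O_p(T\delta^2/\kappa_k^2).$$

*If $T\delta^2\ll\mathrm{pen}\ll T\min_k\kappa_k^2$, then $\mathbb P(\hat K=K_0)\to1$.*

*Proof.* Let $\mathbf f^*_t$ be the true quantile function at time $t$, and put $\mathcal D(\mathbf f)=\sum_t\|\mathbf f_t-\mathbf f_t^*\|^2$. At most $e^{CH}$ fits with at most $\bar K$ breaks can be built from the net. Passing to the net changes $L$ and $\mathcal D$ by at most $2T\eta$. By (2), (5) and Lemma 2 with a small constant $\lambda$,

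$$c\mathcal D(\mathbf f)-O_p(T\delta^2)\le L(\mathbf f)-L(\mathbf f^*)\le C\mathcal D(\mathbf f)+O_p(T\delta^2) \tag{10}$$

uniformly over fits. Some fit with the true breaks has $\mathcal D\le Ta^2$. Hence the estimator has $\mathcal D=O_p(T\delta^2)$.

If a fit has no break in $(T_k-u,T_k+u)$ for an integer $u\le w$, then $\mathcal D\ge u\kappa_k^2/2$. So each $T_k$ has an estimated break within $O_p(T\delta^2/\kappa_k^2)=o_p(T)$, and this break must be $\hat T_k$. Consequently $\hat f_k$ is used on at least $w$ points of segment $k$ with probability tending to one, which gives $\|\hat f_k-f_k\|=O_p(\delta)$.

Finally, (10) shows that $L_K-L(\mathbf f^*)$ is $O_p(T\delta^2)$ for $K\ge K_0$. For $K<K_0$ it is at least $cT\min_k\kappa_k^2-O_p(T\delta^2)$. The claim on $\hat K$ follows. ∎

#### 2.4.4. Rate of Convergence

**Theorem 2 (Oracle Rate).** *Let Assumptions 1–4 hold, and put $h_k=\min\{h\ge1:\bar\beta(h)\le\kappa_k^2\}$. Then, for every $k$,*

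$$|\hat T_k-T_k|=O_p(h_k\kappa_k^{-2}).$$

*If also $\phi(h)\le Ch^{-3}$ for the observed series, then $|\hat T_k-T_k|=O_p(\kappa_k^{-2})$.*

For fixed jumps the error is $O_p(1)$. In general $h_k=O(\kappa_k^{-2/\gamma})$, and $h_k=O(\log(e/\kappa_k))$ under geometric mixing.

*Proof.* Shift time so that $T_k=0$, and write $\hat t$ for the $k$-th estimated break. The criterion of an oracle that knows $f_k$ and $f_{k+1}$ is

$$V(t)=\sum_{0<i\le t}(\ell_{f_k}-\ell_{f_{k+1}})(Z_i)\quad(t\ge0),\qquad V(t)=\sum_{t<i\le0}(\ell_{f_{k+1}}-\ell_{f_k})(Z_i)\quad(t<0).$$

By (2), $EV(t)\ge c_0\kappa^2|t|$ for $|t|\le w$, with some $c_0\in(0,1]$.

By Theorem 1, the following hold with probability arbitrarily close to one when $A$ and $T$ are large. The networks $\hat f_k,\hat f_{k+1}$ are within $A\delta$ of their targets, $|\hat t|\le AT\delta^2/\kappa^2$, and the other estimated breaks lie outside $[-w,w]$. We work on this event.

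For $g=\ell_{f_k}-\ell_f$, let $-\Psi(g)$ be the least loss on the times up to $-w$ among fits with $k-1$ breaks whose last network is $f$. Let $G_-$ be the resulting process (6). Define $G_+$ in the same way in reversed time, using $f_{k+1}$. The assumptions are invariant under time reversal, so the lemmas apply to both.

Fix the $k$-th break at $t$, and minimize the loss subject to the above restrictions on the two networks and the other breaks. The minimum is $V(t)-G_-(t)-G_+(t)$ plus a term free of $t$. Therefore

$$V(\hat t)-V(t)\le\sum_\pm\{G_\pm(\hat t)-G_\pm(t)\}+\zeta\qquad(|t|<w). \tag{11}$$

Put $\epsilon=c_0/240$, $M=C_1/\epsilon$ and $b=\lceil M\kappa^{-2}\rceil$. Consider $m=Jb$ for $J\in\mathcal J$ with $J\ge J_0h_k$. Set $x_m=\lceil\epsilon m\kappa^2\rceil$, so that $x_m\ge C_1J\ge h_k$. We apply Lemma 3 to the intervals $[-m,m]$ with thresholds $x_m$.

For a function bounded by one with second moments at most $C\kappa^2$, the covariance at lag $h$ is at most $C\min\{\kappa^2,\bar\beta(h)\}$ in absolute value [18]. Also $\sum_{h>h_k}\bar\beta(h)\le h_k\kappa^2/(\gamma-1)$. Its sum over any subinterval of $(-m,m]$ therefore has variance at most $Cmh_k\kappa^2$. For $g\in\mathcal G$ the mean of that sum is $o(x_m)$, by (7). Chebyshev's inequality and the bound $\bar\beta(x_m)\le h_k\kappa^2/x_m$ give

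$$\pi_m+e_m\le Ch_k/J.$$

These terms add up to at most $C/J_0$. Lemma 4 controls the endpoint increments of $G_\pm$. Lemma 3 also applies to $(V-EV)/2$ on each side of zero, with a class consisting of one function.

Thus, outside an event of probability $C/J_0+2C_1J_0^{1-p}+o(1)$, for all these $m$ and all $|t|\le m$,

$$|G_\pm(t)-G_\pm(0)|\le10x_m,\qquad|V(t)-EV(t)|\le10x_m.$$

Suppose $|\hat t|\ge2J_0h_kb$. Then $m/2<|\hat t|\le m$ for one of these $m$, and (11) with $t=0$ gives

$$\tfrac12c_0\kappa^2m\le30x_m+\zeta\le\tfrac14c_0\kappa^2m+\zeta.$$

This forces $\zeta\ge c_0J_0/4$, which has small probability for large $J_0$. Hence $\hat t=O_p(h_k\kappa^{-2})$.

If $\phi(h)\le Ch^{-3}$, the covariances are at most $C\kappa^2\sqrt{\phi(h)}$ [18], which is summable, and $e_m\le\phi(x_m)\le C/J$. The argument then runs with $h_k$ replaced by one. ∎

**Remark.** Suppose that, as in the parametric setting of [8], the regimes and $\mathcal F$ are fixed, $f_k\in\mathcal F$, and $\|f-f_k\|=0$ forces $f=f_k$. Take $\delta\to0$. Compactness gives $\sup_{g\in\mathcal G}\|g\|_\infty\to0$, so Lemma 4 is immediate. The error $O_p(1)$ then follows without Assumption 4.

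#### 2.4.5. Asymptotic Distribution

For independent data no entries need to be changed, and the effect of fitting the networks vanishes. Here $P_k$ denotes the law of one observation.

**Theorem 3 (Oracle Equivalence).** *Let the observations be independent and let Assumptions 1 and 3 hold. Suppose that $R^{-1}P_k\le P_{k+1}\le RP_k$ for a constant $R>1$, that $\zeta=o_p(1)$, and that*

$$a^2+\eta+H/T=o(\min_k\kappa_k^2).$$

*Then $\hat T_k-T_k=O_p(\kappa_k^{-2})$ and $V(\hat T_k-T_k)-\min_{|t|<w}V(t)\to0$ in probability. Moreover:*

*(a) If the regimes do not depend on $T$, then $\hat T_k-T_k$ minimizes $V$ with probability tending to one.*

*(b) Suppose $\|f_{k+1}-f_k\|_\infty\to0$, $\kappa_k^{-2}EV(\pm1)\to\Delta_\pm$ and $\kappa_k^{-2}\operatorname{Var}V(\pm1)\to\sigma_\pm^2>0$. For $u\ge0$ put $\mathbb V(\pm u)=\Delta_\pm u+\sigma_\pm B_\pm(u)$, with independent standard Brownian motions $B_\pm$. Then*

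$$\kappa_k^2(\hat T_k-T_k)\xrightarrow{d}\arg\min_{u\in\mathbb R}\mathbb V(u).$$

*Proof.* Take $q=1$ and $\bar\beta=0$. Let $m\le w/2$, $s\in\{-m,0\}$ and $B=(s,s+m]$, and let $P'$ be the regime on $B$. We can write $P_k=R^{-1}P'+(1-R^{-1})P''$ for a law $P''$. Generate the observations in $(-w,-w/2]$ from this mixture, and let $\Gamma$ be the set of times at which $P'$ is chosen. The same $\Gamma$ serves for all $m$, and $|\Gamma|\ge cT$ with probability tending to one. Given $\Gamma$, the observations in the pool $\Gamma\cup B$ are i.i.d.

Apply Lemma 2, (5) and (7) conditionally on $\Gamma$. Uniformly in $m$ and $g\in\mathcal G$, the pooled averages of $g$ and $g^2$ are $O_p(\kappa\delta)$. So for some deterministic $\theta\to0$ they are at most $\theta\kappa^2$ in absolute value, on an event $\Omega$ of probability tending to one.

Condition on $\Gamma$, on the observations outside the pool, and on the unordered pool. This determines the pooled averages and a maximizer $\hat g$ for $G(s+m)$. The observations in $B$ are then a simple random sample from the pool. When the bounds on the averages hold, $\hat g(B)$ has conditional mean and variance at most $\theta m\kappa^2$. Since $G(s+m)-G(s)\le\hat g(B)$, Chebyshev's inequality gives

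$$\mathbb P\big(\Omega,\ G(m)-G(-m)>x\big)\le C\theta m\kappa^2/x^2\qquad(x\ge4\theta m\kappa^2). \tag{12}$$

After enlarging $\theta$, (7) gives the same bound for $\pi$ in Lemma 3.

Use (12) with $x=x_m$ in place of Lemma 4. The proof of Theorem 2 then yields $\hat t=O_p(\kappa^{-2})$. Its bounds for $V$ alone show that the minimizers of $V$ are also $O_p(\kappa^{-2})$.

Next apply (12) and Lemma 3 with a fixed $x>0$ and the single value $m=\lceil\Lambda\kappa^{-2}\rceil$. For every fixed $\Lambda$,

$$\max_{|t|\le\Lambda\kappa^{-2}}|G_\pm(t)-G_\pm(0)|=o_p(1).$$

Together with (11), this gives $V(\hat t)-\min V=o_p(1)$.

In case (a), $V$ is the restriction of a fixed two-sided random walk drifting to $+\infty$. Almost surely a positive gap separates its least value from its other values, and the claim follows.

In case (b), the increments of $V$ tend to zero uniformly, so the Lindeberg condition holds. Hence $V(\lfloor u/\kappa^2\rfloor)$ converges weakly to $\mathbb V$ on compact intervals. Since $\Delta_\pm\ge c_0$, the limit has an almost surely unique minimizer. The argmax theorem for tight approximate optimizers [19, Theorem 3.2.2] completes the proof. ∎

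## 3. Examples

### 3.1. Regression and Autoregression Models

Suppose that in regime $k$ the response is drawn from a density $\psi_k(\cdot\mid X_t)$ with respect to a probability measure $\nu$, and that

$$|\log\psi_{k+1}(y\mid x)-\log\psi_k(y\mid x)|\le D_k(x)\le C.$$

We consider two models.

**(R)** The covariates form one stationary process satisfying Assumption 2, and the responses are conditionally independent given this process.

**(AR)** The covariate $X_t$ is a fixed function of $(Y_{t-1},\dots,Y_{t-d})$, the response depends on the past only through $X_t$, and $c\le\psi_k\le C$.

For example, let $Y_t=f_k(X_t)+s_k(X_t)e_t$ with $c\le s_k\le C$ and i.i.d. errors whose $\tau$-quantile is zero. Student $t$ errors fit both models, including non-linear AR-ARCH with bounded volatility. Gaussian errors fit (R) after clipping. In these cases one can take $D_k=C(|f_{k+1}-f_k|+|s_{k+1}-s_k|)$.

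**Proposition 1.** *In both models, adjacent regimes are $(b,e^{Cb})$-embeddable in each other. Suppose further that mixing is geometric, that $\|D_k\|\le C\kappa_k$, and that $\|D_k\|_\infty\le C\kappa_k^\vartheta$ for some $\vartheta>0$. Then for $b=\lceil M\kappa_k^{-2}\rceil$ one can take $R=\exp\{C_M\sqrt{\log(e/\kappa_k)}\}$.*

*Proof.* In model (AR), whichever regimes are used, any $d+1$ consecutive responses have a conditional density given the past that lies between two positive constants. By Doeblin's argument, the influence of the past decays geometrically in total variation. After $d+1$ further steps it also does so in the ratio of densities. Hence $\phi(h)\le Ce^{-ch}$, and all covariate laws are comparable.

Let $P,P'$ be adjacent regimes, with densities $\psi,\psi'$. Let $Q$ follow $P$ up to time zero and use $\psi'$ at times $1,\dots,b$. Put $\Lambda_i=\sum_{1\le t\le i}\log(\psi'/\psi)(Y_t\mid X_t)$. For $x>0$, let $\sigma$ be the first $i$ with $\Lambda_i>x$, capped at $b$. Then $r=e^{\Lambda_\sigma}\le Ce^x$ is a density with respect to $P$. Under $rP$, the density $\psi'$ is used at times $1,\dots,\sigma$, and $\psi$ is used otherwise.

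Starting from $rP$, make three replacements.

1. By (G), replace the part after $b$ by a stretch of $P$ independent of the rest.
2. Redraw $(\sigma,b]$ using $\psi'$, so that the part up to $b$ has law $Q$.
3. By (G), replace $(0,b]$ by a stretch of $P'$ independent of the earlier part.

The last two steps use only the part up to $b$. The hypothesis of (G) follows from the mixing of the covariates in (R), and from the first paragraph in (AR). Thus $\|N\|_p\le C+b\,Q(\sigma<b)^{1/p}$, and it suffices to have $Q(\sigma<b)\le b^{-2}$. Taking $x=Cb$ makes this probability zero.

For the second claim, put $S=\sum_{t=1}^bD_k(X_t)^2$, so that $E_QS\le CM$. Apply (B) with block length of order $\log(eb)$, so that some block changes with probability at most $b^{-2}/4$. Bernstein's inequality then gives $Q(S>v)\le b^{-2}/2$ for

$$v=C\{M+\|D_k\|_\infty^2\log^2(eb)\}\le C_M.$$

Given the past and $X_t$, the increment of $\Lambda$ is bounded by $D_k(X_t)$. Its mean is a Kullback–Leibler divergence, at most $(e^{D_k(X_t)}-1)^2\le CD_k(X_t)^2$. The maximal Azuma–Hoeffding inequality gives

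$$Q\big(\max_i\Lambda_i>Cv+y,\ S\le v\big)\le e^{-y^2/(2v)}.$$

So $x=C_M\sqrt{\log(eb)}$ suffices. ∎

**Corollary 1.** *Let Assumption 1 hold in model (R) or (AR).*

*(a) If the jumps are bounded away from zero, then $\hat T_k-T_k=O_p(1)$ for every network class with $a\to0$, $\eta\to0$ and $H=o(T)$.*

*(b) Suppose that mixing is geometric, that $\mathcal X=[0,1]^d$ and $\mu$ is at least a constant times Lebesgue measure, and that $D_k\le C(|f_{k+1}-f_k|+\kappa_k)$. Let the $f_k$ lie in a fixed Hölder ball of smoothness $\alpha$, and use the ReLU networks of Section 2.2. If $\min_k\kappa_k\ge T^{-\alpha/(2\alpha+d)+\epsilon}$ for some $\epsilon>0$, then the error is $O_p(\kappa_k^{-2}\log(e/\kappa_k))$ in (R) and $O_p(\kappa_k^{-2})$ in (AR).*

*Proof.* An autoregression that runs through the breaks is not exactly stationary after them. By (G), it differs in $O_p(1)$ entries from a concatenation of independent stationary stretches. This alters loss differences by $O_p(1)$, which is absorbed in $\zeta$. It remains to check (4).

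In (a), $b$ and $R$ are bounded. Let $q\to\infty$ so slowly that $q\delta^2\to0$, which is possible because $\gamma>1$.

In (b), put $s=\|f_{k+1}-f_k\|_\infty$. The jump exceeds $s/2$ in absolute value on a set of volume at least $cs^{d/\min(\alpha,1)}$. Hence $s\le C\kappa_k^\vartheta$ for some $\vartheta\in(0,1]$, and Proposition 1 applies. With $q$ a large multiple of $\log T$, the left side of (4) is at most $T^{-\alpha/(2\alpha+d)+o(1)}$. ∎

### 3.2. Necessity of the Conditions

Part (a) below concerns the in-sample estimator. Parts (b) and (c) apply to all estimators, and use the standard two-point and mixture arguments [20].

**Proposition 2.** *Let $\tau=1/2$ and $K_0=1$.*

*(a) Let $1\le n=o(T/\log T)$. There are independent data with a fixed jump, and a ReLU class with $a=0$, $\eta=1/T$ and $H=O(n\log T)$, such that Assumptions 1–3 hold but the exact minimizer has $\mathbb P(|\hat T_1-T_1|\ge n)\to1$.*

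*(b) For every $\bar\beta$ there is a model satisfying Assumptions 1–4, with $\kappa_1\to0$, in which no estimator has error $o_p(h_1\kappa_1^{-2})$ uniformly in $T_1$.*

*(c) Let $\kappa\to0$, $T\kappa^2\to\infty$ and $n/(T\kappa^2)\to\infty$. There is a family of independent models with bounded density ratios, jump $\kappa$ and $2^n+1$ possible quantile functions, over which no estimator has error uniformly $O_p(\kappa^{-2})$. If $\kappa=o(T^{-\alpha/(2\alpha+d)})$, such a family exists inside a fixed Hölder ball.*

*Proof.* (a) We work on a scale ten times larger. Let $X_t$ be uniform on $[0,1]$ and $e_t$ uniform on $[-1,1]$, independently. Let $Y_t=e_t$ up to $T_1=\lfloor T/2\rfloor$ and $Y_t=4+e_t$ afterwards.

Divide $[0,1]$ into $T^3$ equal cells. Let $\varphi_l$ be the trapezoid of height one supported on cell $l$, with ramps of width $T^{-6}$. It is a ReLU network with four units. Let $\mathcal F$ consist of the constant $4$ and all sums $\sum c_l\varphi_l$ over at most $n$ cells, with $c_l\in[3,5]$.

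With probability tending to one, the $X_t$ lie on distinct plateaus. Every fitted value then lies in $\{0\}\cup[3,5]$, so no fit improves on the true loss of any observation before the change. A break at $T_1+n$ allows the first $n$ observations after the change to be interpolated, with total loss

$$L(\mathbf f^*)-\tfrac12\sum_{T_1<i\le T_1+n}|e_i|.$$

Consider a break $t$ with $|t-T_1|<n$. If the constant $4$ is used on the right, the loss is at least $L(\mathbf f^*)-\frac12\sum_{T_1<i\le t}|e_i|$, which is larger. Any other function on the right incurs an excess loss of order $T$.

For (b) and (c) we use, for $|f|\le1/4$, the response density

$$\tfrac12+f(x)\operatorname{sgn}(y)\,\mathbb I\{|y|>1/2\},\qquad|y|\le1.$$

Its median is $f(x)$. We take $f_1=0$ and compare changes at $t_0=\lfloor T/2\rfloor$ and at $t_0+m$.

(b) Put $\kappa^{-2}=\log\log T$ and $l=\min\{h:\bar\beta(h)\le\kappa^2\}$. Let $\xi_t$ be i.i.d. Bernoulli variables with mean $\pi=\kappa^2/(2l)$, and put $X_t=\max(\xi_{t-l+1},\dots,\xi_t)$. Then $\beta(h)=0$ for $h\ge l$. For $h<l$, resampling the shared $\xi_t$ shows that $\beta(h)\le2l\pi=\kappa^2<\bar\beta(h)$.

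Take $f_2(x)=x/4$. Then $\kappa_1\asymp\kappa$ and $h_1\le Cl$. With $\mathcal F=\{f_1,f_2\}$ and $q=\lceil T^{1/4}\rceil$, the first claim of Proposition 1 gives Assumption 4.

For $m=\lceil1/\pi\rceil$, the covariate vanishes throughout $(t_0,t_0+m]$ with probability $(1-\pi)^{m+l-1}\ge c$. On that event the two likelihoods agree. Under one of the two models, any estimator therefore errs by at least $m/2\ge ch_1\kappa_1^{-2}$ with probability bounded away from zero.

(c) Let $X_t$ be uniform on $[0,1]^d$. Let $\varphi_1,\dots,\varphi_n$ be rescaled smooth bumps on disjoint cubes of side of order $n^{-1/d}$, with $\int\varphi_j^2=1/n$. Take $f_2=\kappa\sum_j\omega_j\varphi_j$, with independent uniform signs $\omega_j$. Let $m=\lceil\Lambda\kappa^{-2}\rceil$ for a fixed $\Lambda$.

The observations outside $(t_0,t_0+m]$ have the same law under both change points. Given them, the signs are independent, with means $\nu_j$. Their mutual information with $\omega_j$ is at most $CT\kappa^2/n$, so Pinsker's inequality gives $E\nu_j^2\le CT\kappa^2/n\to0$.

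Let $\omega,\omega'$ be independent draws from this posterior. By Hoeffding's lemma, the conditional $\chi^2$ divergence between the two laws of the remaining $m$ observations satisfies

$$1+\chi^2=E\Big(1+\frac{2\kappa^2}n\sum_j\omega_j\omega_j'\Big)^m\le\exp\Big(\frac{2m\kappa^2}n\sum_j\nu_j^2+\frac{2m^2\kappa^4}n\Big)\xrightarrow{p}1.$$

So the total variation distance between the two mixtures tends to zero. For some member of the family, any estimator errs by at least $m/2$ with probability at least $1/2-o(1)$. Since $\Lambda$ is arbitrary, the first claim follows. For the Hölder ball, take $n\asymp\kappa^{-d/\alpha}$. ∎

## 4. Conclusion

When adjacent regimes overlap, fitting large networks and break dates to the same data does not slow the localization of the breaks. Entropy $o(T)$ suffices for bounded error at fixed jumps. For Hölder quantile functions under geometric mixing, the bound stays free of network complexity down to the optimal exponent of the jump size. For independent data the estimator also has the oracle limit law.

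The results concern a fixed number of well-separated changes and nearly global minimizers of the loss. The limit law under dependence, and the weakest signal condition for shrinking jumps under polynomial mixing, remain open.
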